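\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Exact convergence exponents of Mann algorithms\\ for symmetric generalized hybrid mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetric generalized hybrid mappings replace nonexpansive mappings in many algorithms for equilibrium and fixed point problems. We determine how fast their Mann iterations converge in a real Hilbert space. For every constant relaxation parameter, the residual of the $N$th iterate is $O(N^{-1/4})$, and Picard iterates of nonspreading and hybrid mappings attain this order. In all remaining nonclassical cases, the worst-case exponent is given by a one-dimensional extremal problem for characteristic functions and lies strictly between $1/4$ and $1/2$. Thus the rate $N^{-1/2}$ of the nonexpansive theory is lost. We also prove an extension theorem of Kirszbraun type for these mappings, and show that the extragradient mapping of a monotone equilibrium problem is hybrid for small step sizes.

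\medskip\noindent{\bf Mathematics Subject Classification} 47H09 $\cdot$ 47H10 $\cdot$ 47J25 $\cdot$ 42A82
\end{abstract}

\section{Introduction}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\HH$, and $Fix(T)$ is the fixed point set of a mapping $T$. Following \cite{TWY}, we call $T$ an $(\alpha,\beta,\gamma,\delta)$-symmetric generalized hybrid mapping if
\begin{equation}\label{sgh}
\begin{aligned}
\alpha\|Tx-Ty\|^2&+\beta\big(\|x-Ty\|^2+\|y-Tx\|^2\big)+\gamma\|x-y\|^2\\
&+\delta\big(\|x-Tx\|^2+\|y-Ty\|^2\big)\le 0
\end{aligned}
\end{equation}
for all $x,y$ in its domain. The usual conditions on the parameters are
\begin{equation}\label{par}
\alpha+2\beta+\gamma\ge0,\qquad \alpha+\beta>0,\qquad \delta\ge0 .
\end{equation}
The choices $(1,0,-1,0)$, $(2,-1,0,0)$ and $(3,-1,-1,0)$ give the nonexpansive, the nonspreading \cite{KT} and the hybrid \cite{Tak} mappings. The last two classes contain discontinuous mappings.

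In 2015, Dinh and Kim \cite{DK} combined extragradient steps, Mann steps and projections to find a fixed point of such a mapping which also solves a pseudomonotone equilibrium problem. Their proofs use only that $T$ is quasi-nonexpansive and that $I-T$ is demiclosed at $0$. These two properties give convergence, but they do not tell whether the larger class of mappings costs anything in speed. The question already arises for the basic iteration
\begin{equation}\label{mann}
x^{k+1}=(1-\lambda)x^k+\lambda Tx^k,\qquad 0<\lambda\le1 .
\end{equation}

For nonexpansive $T$ and $\lambda<1$ one has $\|x^N-Tx^N\|=O(N^{-1/2})$, and the exponent is optimal. In Hilbert spaces this goes back to Br\'ezis and Lions \cite{BL}. Baillon and Bruck \cite{BB} proved the bound in normed spaces, and Cominetti, Soto and Vaisman \cite{CSV} extended it to variable parameters.

For generalized hybrid mappings, Kocourek, Takahashi and Yao \cite{KTY} proved weak convergence of Mann iterates. Suzuki \cite{Suz} proved asymptotic regularity of Picard iterates for a class containing the nonspreading mappings, by iterating the defining inequality along the orbit. When $\lambda<1$, Fej\'er monotonicity shows that the smallest of the first $N$ residuals is $O(N^{-1/2})$. However, the residuals need not decrease, so this gives no uniform rate for $x^N$. We are not aware of a sharp rate for any of the classes \eqref{sgh} outside the classical cases.

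In this paper we find the exact exponent. If $\beta+\delta\ge0$, then $T$ is nonexpansive, and if $\alpha+2\beta+\gamma>0$, then \eqref{mann} converges linearly. In every other case, the answer depends only on
\begin{equation}\label{q}
q=\frac{(1-\lambda)(\alpha+\beta)+\delta}{\alpha-\lambda(\alpha+\beta)}\in[0,1).
\end{equation}
For $q=0$ the worst-case residual has the exact order $N^{-1/4}$. For $q>0$ it is $N^{-g(q)/2+o(1)}$. Here $g(q)$ is the infimum of those $g>0$ for which
$$\Phi''(z)-\tfrac z2\Phi'(z)+g\Phi(z)\ge q\quad(z\in\RR),\qquad \Phi(0)=\Phi'(0)=0,$$
has a solution whose second derivative is the characteristic function of a symmetric probability measure. We do not have a closed formula for $g(q)$, but we prove
$$\frac14+\frac{\sqrt q}{4}\le\frac{g(q)}2\le\frac14+\frac{\sqrt q}{2(1+\sqrt q)}<\frac12 ,$$
and these two bounds never differ by more than $0.043$. For instance, for nonspreading mappings and $\lambda=1/2$, the exponent is between $0.394$ and $0.434$. The results concern the unprojected iterations, not the projection step in \cite{DK}.

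Section 2 gives a normal form of \eqref{sgh} and the extension theorem. Section 3 proves the $N^{-1/4}$ law, and Section 4 determines the exponent for $q>0$. Section 5 relates hybrid mappings to the extragradient algorithm for equilibrium problems.

\section{Preliminaries}

We put $b=\alpha+\beta$ and use the following assumptions.
\begin{itemize}
\item[$(A_1)$] $T:C\to C$ satisfies \eqref{sgh}, the parameters satisfy \eqref{par}, and $Fix(T)\ne\emptyset$;
\item[$(A_2)$] $\beta+\delta<0$;
\item[$(A_3)$] $\alpha+2\beta+\gamma=0$.
\end{itemize}
The first is the assumption made on $T$ in \cite{DK}. The other two only remove classical cases. Indeed, with $u=x-Tx$ and $v=y-Ty$, the left side of \eqref{sgh} equals
\begin{equation}\label{exp}
(\alpha+2\beta+\gamma)\|x-y\|^2-2b\langle x-y,u-v\rangle+\alpha\|u-v\|^2+(\beta+\delta)(\|u\|^2+\|v\|^2).
\end{equation}
If $\beta+\delta>0$, taking $x=y$ gives $T=I$. If $\beta+\delta=0$, then $\alpha\ge b$ and $T$ is nonexpansive. If $(A_3)$ fails, taking $y\in Fix(T)$ gives the linear rate
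$$\|x^{k+1}-y\|^2\le\big(1-\lambda(\alpha+2\beta+\gamma)/b\big)\|x^k-y\|^2 .$$

In Sections 2--4 we assume \eqref{par} and $(A_2)$, so that $\alpha>b+\delta\ge b>0$. Set
$$\theta=-\frac{\beta+\delta}{\alpha}\in(0,1),\qquad t=\frac{\lambda b}{\alpha}\in(0,1-\theta],\qquad \kappa=\frac{1-t}{t},$$
$$R=I-\frac\alpha b(I-T),\qquad S=(1-\lambda)I+\lambda T=(1-t)I+tR .$$
The number \eqref{q} is $q=1-\theta/(1-t)$.

\begin{lemma}\label{normal}
For each pair $x,y$, the inequalities
\begin{equation}\label{R}
\|Rx-Ry\|^2\le\|x-y\|^2+\theta\big(\|x-Rx\|^2+\|y-Ry\|^2\big),
\end{equation}
\begin{equation}\label{S}
\begin{aligned}
\|x-y\|^2-\|Sx-Sy\|^2&+2\kappa\langle x-Sx,y-Sy\rangle\\
&\ge q\kappa\big(\|x-Sx\|^2+\|y-Sy\|^2\big)
\end{aligned}
\end{equation}
are equivalent. They follow from \eqref{sgh}, and under $(A_3)$ they are equivalent to \eqref{sgh}.
\end{lemma}
{\bf Proof.} Let $\Delta$ be the right side of \eqref{R} minus its left side. Then \eqref{exp} equals $(\alpha+2\beta+\gamma)\|x-y\|^2-b^2\Delta/\alpha$. By the identity
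\begin{equation}\label{id}
\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2,
\end{equation}
the left side of \eqref{S} minus its right side is $t\Delta$. \hfill$\Box$

\medskip
For $y=x^*\in Fix(T)$, inequality \eqref{S} reads
\begin{equation}\label{fejer}
\|Sx-x^*\|^2\le\|x-x^*\|^2-q\kappa\|x-Sx\|^2 .
\end{equation}

The next lemma lets us construct a mapping by prescribing one orbit. We use the Kirszbraun--Valentine theorem \cite{Val}: a nonexpansive mapping from a subset of one Hilbert space into another has a nonexpansive extension to the whole space.

\begin{lemma}\label{ext}
Let $D\subset\HH$ be nonempty and let $R:D\to\HH$ satisfy \eqref{R}. There is a nonexpansive mapping $V:\HH\to\HH$ such that
\begin{equation}\label{V}
\|Vx-Ry\|^2\le\|x-y\|^2+\theta\|y-Ry\|^2,\qquad x\in\HH,\ y\in D.
\end{equation}
Consequently, under $(A_3)$, every mapping $T:D\to\HH$ satisfying \eqref{sgh} extends to a self-mapping of $\HH$ satisfying \eqref{sgh} with the same parameters.
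\end{lemma}
{\bf Proof.} Let $\{e_y\}$ be the standard basis of $\ell^2(D)$, and put
$$\hat y=\big(y,\sqrt\theta\,\|y-Ry\|e_y\big)\in\HH\oplus\ell^2(D).$$
By \eqref{R}, the mapping $\hat y\mapsto Ry$ is nonexpansive. If $\hat V$ is a nonexpansive extension, then $Vx=\hat V(x,0)$ satisfies \eqref{V}. The mapping equal to $R$ on $D$ and to $V$ outside $D$ satisfies \eqref{R} on $\HH$. Now apply Lemma~\ref{normal}. \hfill$\Box$

\begin{remark}\rm
Taking $x=y$ in \eqref{V} gives
$$(1-\sqrt\theta)\|y-Ry\|\le\|y-Vy\|\le(1+\sqrt\theta)\|y-Ry\| .$$
So on its domain, $T$ has the same fixed points as a nonexpansive mapping, and the same residual up to constant factors. Its iterates can nevertheless be polynomially slower.
\end{remark}

Let $\mathcal P$ be the cone of functions
$$\Phi(z)=\int_\RR\frac{1-\cos\omega z}{\omega^2}\,d\nu(\omega),$$
where $\nu$ is a finite nonnegative measure and the integrand is $z^2/2$ at $\omega=0$. Such a function is even and $C^2$, with $\Phi''(z)=\int\cos\omega z\,d\nu$. The cone contains $\log(1+z^2)$ and $1-e^{-cz^2}$ for $c>0$. We need the following standard facts.

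\begin{lemma}\label{P}
Let $\Phi\in\mathcal P$ and $\sigma=\Phi''(0)$.
\begin{itemize}
\item[(a)] $0\le\Phi(z)\le\sigma z^2/2$ and $\Phi'(z)^2\le2\sigma\Phi(z)$. If $\Phi(z)=0$, then $\Phi''(z)=\sigma$.
\item[(b)] $e^{-\Phi}$ is positive definite.
\item[(c)] Let $\Gamma$ be real, even and measurable, with $|\Gamma|\le1$. If $\int\psi\Gamma\ge0$ for every real positive definite $\psi\in C_c(\RR)$, then $\Gamma=\Psi''$ almost everywhere for some $\Psi\in\mathcal P$ with $\Psi''(0)\le1$.
\end{itemize}
\end{lemma}
Part (a) follows from the integral formula, the Cauchy--Schwarz inequality and $\sin^2\xi\le2(1-\cos\xi)\le\xi^2$. Part (b) is a case of the L\'evy--Khintchine formula \cite{Fel}. Part (c) is Bochner's theorem for bounded functions of positive type \cite{Fol}.

\section{A Mann algorithm with variable parameters}

{\bf Algorithm 1}
\begin{itemize}
\item[]{\bf Initialization.} Take $x^0\in C$ and $\{\lambda_k\}\subset(0,1]$.
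\item[]{\bf Iteration $k$} $(k=1,2,\dots)$. Compute $x^k=(1-\lambda_k)x^{k-1}+\lambda_kTx^{k-1}$.
\end{itemize}

We recall the main estimate of Cominetti, Soto and Vaisman.

\begin{lemma}\label{csv}{\rm\cite[Section 2]{CSV}}
Let $t_0=1$, $t_k\in(0,1)$ for $k\ge1$, and $p_k^n=t_k\prod_{i=k+1}^n(1-t_i)$. Define $c_{-1,n}=1$ and
$$c_{m,n}=\sum_{j=0}^m\sum_{k=m+1}^np_j^mp_k^n\,c_{j-1,k-1},\qquad 0\le m\le n.$$
Then $c_{n,n+1}\le t_{n+1}\big(\pi\sum_{k=1}^nt_k(1-t_k)\big)^{-1/2}$ for $n\ge1$.
\end{lemma}
In \cite{CSV} these numbers bound the distances between Mann iterates of a nonexpansive mapping. Under \eqref{sgh} they turn out to bound the squared distances.

\begin{theorem}\label{quarter}
\begin{itemize}
\item[(a)] Under $(A_1)$ and $(A_2)$, with $t_k=\lambda_kb/\alpha$, Algorithm 1 satisfies
$$\|x^N-Tx^N\|\le\frac{2\dist(x^0,Fix(T))}{\big(\pi\sum_{k=1}^Nt_k(1-t_k)\big)^{1/4}},\qquad N\ge1 .$$
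\item[(b)] Let the parameters satisfy \eqref{par}, $(A_2)$, $(A_3)$ and $\delta=0$. There are a mapping $T:\ell^2\to\ell^2$ satisfying \eqref{sgh}, with $T0=0$, and a unit vector $x^0$ such that
$$\lim_{N\to\infty}\sqrt N\,\|T^Nx^0-T^{N+1}x^0\|^2=2\sqrt{\frac{\alpha+\beta}{\pi|\beta|}} .$$
\end{itemize}
\end{theorem}
{\bf Proof.} (a) Translate a given fixed point to $0$, and put $d=\|x^0\|$. By \eqref{fejer}, $\|x^k\|\le d$ for $k\le N$. Let $r^0=x^0$ and $r^k=Rx^{k-1}$, so that $x^k=(1-t_k)x^{k-1}+t_kr^k$. For this proof, redefine $x^{N+1}$ by the same formula with $t_{N+1}=1-\theta$. The mapping is not evaluated at that point.

Put $\eta_0=0$ and $\eta_k=(1-t_k)\|x^{k-1}-r^k\|^2$. Induction with \eqref{id} gives $\sum_{k=0}^np_k^n=1$ and
$$\|x^n-y\|^2=\sum_{k=0}^np_k^n\big(\|r^k-y\|^2-\eta_k\big),\qquad y\in\HH.$$
Applying this twice, we obtain
$$\|x^m-x^n\|^2=\sum_{j=0}^m\sum_{k=0}^np_j^mp_k^nE_{jk},\qquad E_{jk}=\|r^j-r^k\|^2-\eta_j-\eta_k .$$
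Let $m\le n$. For $k\le m$, the ratio $p_k^n/p_k^m$ does not depend on $k$. So the terms with $k\le m$ add up to a multiple of $\|x^m-x^m\|^2=0$. Hence
\begin{equation}\label{rec}
\|x^m-x^n\|^2=\sum_{j=0}^m\sum_{k=m+1}^np_j^mp_k^nE_{jk}.
\end{equation}

Since $1-t_k\ge\theta$ for $k\ge1$, inequality \eqref{R} gives $E_{jk}\le\|x^{j-1}-x^{k-1}\|^2$ for $j,k\ge1$. Applied to $x^{k-1}$ and $0$, it gives
$$\|r^k\|^2-\|x^{k-1}\|^2\le\theta\|x^{k-1}-r^k\|^2\le\theta\big(\|r^k\|+\|x^{k-1}\|\big)^2 .$$
Thus $\|r^k\|^2-\eta_k\le d^2$ and $\|r^k\|\le\frac{1+\theta}{1-\theta}d$, and therefore
$$E_{0k}\le2d^2+2d\|r^k\|\le\frac{4d^2}{1-\theta}.$$
Induction on $n$ in \eqref{rec} yields $\|x^m-x^n\|^2\le\frac{4d^2}{1-\theta}c_{m,n}$. As $b/\alpha\le1-\theta$, we get from Lemma~\ref{csv}
$$\|x^N-Tx^N\|^2\le\|x^N-x^{N+1}\|^2\le4d^2\Big(\pi\sum_{k=1}^Nt_k(1-t_k)\Big)^{-1/2}.$$
Taking the infimum over the fixed points proves (a).

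(b) Here $T=\theta I+(1-\theta)R$. Let $\{e_{l,j}\}_{l,j\ge0}$ be an orthonormal basis of $\ell^2$, and let $U$ be the linear isometry $Ue_{l,j}=e_{l,j+1}$. Starting from $x^0=e_{0,0}$, define
$$m_k=\sqrt{\tfrac{\theta}{1-\theta}}\,\|x^k-Ux^k\|,\qquad Rx^k=Ux^k+m_ke_{k+1,0},$$
and $x^{k+1}=\theta x^k+(1-\theta)Rx^k$. Put also $R0=0$. The points $x^k$ are distinct, because $x^k$ is the first one with a nonzero coordinate at $e_{0,k}$. Since $e_{k+1,0}$ is orthogonal to $x^k$ and $Ux^k$,
$$\theta\|x^k-Rx^k\|^2=m_k^2,\qquad \|Rx^k\|^2=\|x^k\|^2+m_k^2 .$$
All coordinates are nonnegative, so $\langle Rx^i,Rx^j\rangle\ge\langle x^i,x^j\rangle$. These relations give \eqref{R} on $\{0,x^0,x^1,\dots\}$, and Lemma~\ref{ext} extends $T$ to $\ell^2$. By \eqref{id}, they also give $\|x^k\|=1$ for all $k$.

Let $U_\theta=\theta I+(1-\theta)U$, $\mu_0=1$ and
$$\mu_{k+1}=(1-\theta)^2m_k^2=\theta\|x^k-x^{k+1}\|^2 .$$
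Then $x^k=\sum_{l=0}^k\sqrt{\mu_l}\,U_\theta^{k-l}e_{l,0}$ is an orthogonal sum. Hence $\sum_{l=0}^k\mu_lP_{k-l}=1$, where
$$P_n=\|U_\theta^ne_{0,0}\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\theta+(1-\theta)e^{i\xi}|^{2n}d\xi .$$
With $\zeta=(1-2\theta)^2<1$, summation under the integral gives $\sum P_nz^n=[(1-z)(1-\zeta z)]^{-1/2}$ for $|z|<1$. Therefore
$$\sum_{k\ge0}\mu_kz^k=\sqrt{\frac{1-\zeta z}{1-z}} .$$
The numerator is analytic in a disc of radius greater than $1$. Comparison with the binomial series gives $\mu_k\sim\sqrt{(1-\zeta)/(\pi k)}$. Since $1-\zeta=4\theta(1-\theta)$ and $(1-\theta)/\theta=b/|\beta|$, assertion (b) follows. \hfill$\Box$

\section{A Mann algorithm with a constant parameter}

Fix $\lambda\in(0,1]$ and parameters satisfying \eqref{par}, $(A_2)$ and $(A_3)$. Define
$$W_N=\sup\|x^N-Tx^N\|,$$
where the supremum is over all $\HH$, $C$ and $T$ satisfying $(A_1)$, and all orbits \eqref{mann} with $\dist(x^0,Fix(T))\le1$. Note that $W_N\le2$. We have $q=0$ exactly when $\lambda=1$ and $\delta=0$, and then $W_N$ has the order $N^{-1/4}$ by Theorem~\ref{quarter}. In this section $0<q<1$.

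Write
$$\mathcal L_g\Phi=\Phi''-\tfrac z2\Phi'+g\Phi .$$
Call $g>0$ \emph{admissible} if some $\Phi\in\mathcal P$ with $\Phi''(0)=1$ satisfies $\mathcal L_g\Phi\ge q$ on $\RR$. Since $\Phi\ge0$, any number larger than an admissible one is admissible. Let $g(q)$ be the infimum of the admissible numbers.

\begin{lemma}\label{bounds}
The number $\frac{1+\sqrt q}2$ is not admissible, and the number $\frac12+\frac{\sqrt q}{1+\sqrt q}$ is admissible.
\end{lemma}
{\bf Proof.} Let $m=\sqrt q$ and $g=(1+m)/2$. Suppose that $\Phi\in\mathcal P$, $\Phi''(0)=1$ and $\mathcal L_g\Phi\ge q$. Then $\Psi=\Phi-q/g$ satisfies $\mathcal L_g\Psi\ge0$. By Lemma~\ref{P}(a), $\Psi\le0$ on $[0,z_1]$, where $z_1=\sqrt{2q/g}$.

For $z>z_1$ put $H(z)=(z-z_1)(z+c)^m$ with $c=z_1/m$. Since $z_1(z_1+c)=4m$,
$$\frac{\mathcal L_gH}{H}=\frac{2m-\frac12z_1(z_1+c)}{(z-z_1)(z+c)}-\frac{m(1-m)}{(z+c)^2}<0 .$$
Suppose $(z_2,z_3)$ is a component of $\{z>z_1:\Psi(z)>0\}$. On it, the function $J=e^{-z^2/4}(H\Psi'-H'\Psi)$ satisfies
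$$J'=e^{-z^2/4}\big(H\mathcal L_g\Psi-\Psi\mathcal L_gH\big)>0 .$$
But $J(z_2)\ge0$ and $J(z_3)\le0$, where $J(\infty)=0$ by polynomial growth. This is impossible, so $\Psi\le0$ on $[0,\infty)$. It follows that
$$(e^{-z^2/4}\Phi')'\ge-ge^{-z^2/4}\Psi\ge0,$$
with strict inequality near $0$. This contradicts the vanishing of $e^{-z^2/4}\Phi'$ at $0$ and at $\infty$.

For the second assertion, put $s=\sqrt q$, $m=2s/(1+s)<1$, $g=(1+m)/2$ and $r_0=s^2/(1+2s)$. Let
$$F_r(z)=1-e^{-z^2/(4r)},\quad B(r)=\frac{(1+r)^{1+m/2}}{\sqrt r},\quad \Phi=\int_{r_0}^\infty\frac{B(r)}{1+r}F_r\,dr .$$
Then $\Phi\in\mathcal P$, with $\sigma=\Phi''(0)=\frac12\int_{r_0}^\infty(1+r)^{m/2}r^{-3/2}dr<\infty$. Differentiation gives
$$\mathcal L_gF_r=(1+r)\partial_rF_r+\Big(g-\frac1{2r}\Big)F_r+\frac1{2r},\qquad (1+r)B'=\Big(g-\frac1{2r}\Big)B .$$
As $B(r)F_r(z)\to0$ for $r\to\infty$, integration in $r$ yields
$$\mathcal L_g\Phi=\sigma-B(r_0)F_{r_0}\ge\sigma-B(r_0).$$
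Using $1+r\ge\max\{1+r_0,r\}$ in the integral for $\sigma$, we find
$$\frac{\sigma}{B(r_0)}\ge\frac1{1+r_0}\Big(1+\frac m{1-m}\sqrt{\frac{r_0}{1+r_0}}\Big)=\frac{(1+2s)(1+s^2)}{(1+s)^2(1-s^2)}\ge\frac1{1-q}.$$
Hence $\mathcal L_g(\Phi/\sigma)\ge q$. \hfill$\Box$

\medskip
To turn a solution of the differential inequality into an orbit, we need a strict inequality and correlations with compact support.

\begin{lemma}\label{compact}
Let $g>g(q)$, and put $\mathcal M\Phi=\mathcal L_g\Phi-q\Phi''(0)$. There is an even positive definite $\Gamma\in C_c^2(\RR)$ with $\Gamma(0)=1$ and $\inf_\RR\mathcal M(1-\Gamma)>0$.
\end{lemma}
{\bf Proof.} Take an admissible $g_0<g$ and a corresponding function $\Phi_0$. Then $\mathcal M\Phi_0\ge(g-g_0)\Phi_0$. At the zeros of $\Phi_0$, Lemma~\ref{P}(a) gives $\mathcal M\Phi_0=1-q$. So the continuous function $\mathcal M\Phi_0$ is positive everywhere. Moreover, $\mathcal M\log(1+z^2)\to\infty$ as $|z|\to\infty$. Adding a small positive multiple of $\log(1+z^2)$ to $\Phi_0$, we therefore get $\Phi\in\mathcal P$ which tends to infinity with $|z|$ and satisfies $\mu=\inf\mathcal M\Phi>0$.

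Let $\sigma=\Phi''(0)$, $v=\varepsilon\Phi$ and $\Gamma_1=e^{-v}$, with $\varepsilon>0$. By Lemma~\ref{P}(a),
\begin{align*}
\varepsilon^{-1}e^v\mathcal M(1-\Gamma_1)&=\mathcal M\Phi-\varepsilon\Phi'^2-q\sigma(e^v-1)+\frac g\varepsilon(e^v-1-v)\\
&\ge\mu-3\sigma(e^v-1)+\frac g\varepsilon(e^v-1-v).
\end{align*}
For small $\varepsilon$, the last expression is at least $\mu e^v/2$ for all $v\ge0$. Indeed, its first two terms suffice on some interval $[0,v_0]$ independent of $\varepsilon$, and $(e^v-1-v)/e^v$ is bounded away from $0$ for $v\ge v_0$. Fix such an $\varepsilon$ with $q\varepsilon\sigma<g$. Then $\mathcal M(1-\Gamma_1)\ge\varepsilon\mu/2$. The function $\Gamma_1$ is positive definite, vanishes at infinity and has a bounded derivative.

Take an even positive definite $\chi\in C_c^\infty(\RR)$ with $0\le\chi\le\chi(0)=1$. Put $\chi_L(z)=\chi(z/L)$ and $\Gamma=\chi_L\Gamma_1$. Uniformly in $z$,
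$$\mathcal M(1-\Gamma)=\chi_L\mathcal M(1-\Gamma_1)+(1-\chi_L)(g-q\varepsilon\sigma)+\tfrac z2\chi_L'\Gamma_1+O(1/L).$$
The functions $z\chi_L'$ are uniformly bounded and tend to $0$ locally uniformly. Hence $z\chi_L'\Gamma_1\to0$ uniformly as $L\to\infty$, and any large $L$ works. \hfill$\Box$

\begin{theorem}\label{main}
Let the parameters satisfy \eqref{par}, $(A_2)$ and $(A_3)$, and let $0<q<1$.
\begin{itemize}
\item[(a)] If $g>0$ is not admissible, then $W_N=O(N^{-g/2})$.
\item[(b)] If $g>g(q)$, then $W_N\ge cN^{-g/2}$ for some $c>0$ and all $N\ge1$.
\end{itemize}
Consequently $W_N=O(N^{-(1+\sqrt q)/4})$, and
$$\lim_{N\to\infty}\frac{\log(1/W_N)}{\log N}=\frac{g(q)}2\in\Big[\frac14+\frac{\sqrt q}4,\ \frac14+\frac{\sqrt q}{2(1+\sqrt q)}\Big]\subset\Big(\frac14,\frac12\Big).$$
\end{theorem}
{\bf Proof.} The consequences follow from (a), (b) and Lemma~\ref{bounds}. In both parts we number an orbit backwards, so that $SX_i=X_{i-1}$. Put
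$$d_i=X_i-X_{i-1},\qquad a_i=\|d_i\|^2,\qquad D_{ij}=\|X_i-X_j\|^2 .$$
Inequality \eqref{S} for $X_i,X_j$ becomes
\begin{equation}\label{pair}
D_{ij}-D_{i-1,j-1}+2\kappa\langle d_i,d_j\rangle-q\kappa(a_i+a_j)\ge0 .
\end{equation}
The relevant pairs have $|i-j|$ of order $\sqrt i$. Accordingly, let
$$s(\xi)=2\sqrt{\xi/\kappa},\qquad h_i=s'(i)=(\kappa i)^{-1/2},\qquad z_{ij}=s(i)-s(j),$$
and note that
\begin{equation}\label{ds}
s'(\xi)-s'(\xi')=-\frac{s(\xi)-s(\xi')}{2\sqrt{\xi\xi'}} .
\end{equation}

(a) Suppose that $N^gW_N^2$ is unbounded. We show that $g$ is admissible.

{\it Step 1. Choice of orbits and weights.} For each $n\ge1$ there are an orbit with $\dist(x^0,Fix(T))\le1$ and an index $N$ such that
$$N^g\|x^N-x^{N+1}\|^2\ge n^{g+1}.$$
By \eqref{fejer}, the orbit has diameter at most $2$, and its squared steps have sum at most $1/(q\kappa)$. Increasing $N$ if necessary, we may assume that no later step is longer than $\|x^N-x^{N+1}\|$.

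Put $M=N+n$ and $X_i=x^{M-i}$ for $0\le i\le M$, and set $X_i=X_M$ for $i>M$. Then \eqref{pair} holds for $1\le i,j\le M$, and $a_i\le a_n$ for $i\le n$. For $i,j\ge1$ define
$$w_i=\min\{i/n,(n/i)^g\},\qquad Z=\sum_iw_ia_i\ge a_n,\qquad v_{ij}=\sqrt{w_ih_iw_jh_j}.$$
The dependence on $n$ is suppressed. Our choices give
\begin{equation}\label{ends}
w_ia_i\le\frac in Z\quad(i\le n),\qquad\quad w_M\le\frac Zn .
\end{equation}

Call a pair $(i,j)$ \emph{near} if $|z_{ij}|\le L$, where $L$ is fixed so that the test functions under consideration are supported in $[-L/2,L/2]$. Constants may depend on $L$ and on these functions, but not on $n$. We write $\epsilon_i$ for any nonnegative sequence which is independent of $n$ and tends to $0$.

For near pairs, the ratios $i/j$, $h_i/h_j$, $w_i/w_j$ and their inverses are $1+O(\epsilon_i)$. Hence $v_{ij}=w_ih_j(1+O(\epsilon_i))$. Also $s(j+1)-s(j)=h_j(1+O(\epsilon_j))$. So for $\psi\in C_c(\RR)$, Riemann sums give
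\begin{equation}\label{riem}
\sum_{j\ge1}v_{ij}\psi(z_{ij})=w_i\Big(\int\psi+O(\epsilon_i)\Big).
\end{equation}
By the first inequality in \eqref{ends}, $\sum_i\epsilon_iw_ia_i=o(Z)$ as $n\to\infty$. Together with $2|\langle d_i,d_j\rangle|\le a_i+a_j$, this gives
\begin{equation}\label{err}
\sum_{(i,j)\ \rm near}\epsilon_iv_{ij}|\langle d_i,d_j\rangle|=o(Z).
\end{equation}

{\it Step 2. The limiting correlation.} Define even signed measures by
$$\Gamma_n(\psi)=\frac1Z\sum_{i,j\ge1}v_{ij}\psi(z_{ij})\langle d_i,d_j\rangle .$$
By \eqref{riem}, their total variations are locally bounded, uniformly in $n$, and $\limsup_n|\Gamma_n(\psi)|\le\int|\psi|$. Along a subsequence they therefore converge, on every $\psi\in C_c(\RR)$, to a measure whose density is bounded by $1$ in absolute value. If $\psi$ is positive definite, then $\Gamma_n(\psi)\ge0$, since both $(\psi(z_{ij}))$ and $(v_{ij}\langle d_i,d_j\rangle)$ are positive semidefinite matrices. By Lemma~\ref{P}(c), the density is $\Phi''$ for some $\Phi\in\mathcal P$ with $\Phi''(0)\le1$.

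We claim that, for even $\psi\in C_c(\RR)$,
\begin{equation}\label{Dlim}
\frac1Z\sum_{(i,j)\ \rm near}v_{ij}h_ih_j\big(\psi(z_{ij})+O(\epsilon_i)\big)D_{ij}\longrightarrow2\int\psi\Phi .
\end{equation}
Indeed, for $i<j$ expand $D_{ij}=\sum_{k,l=i+1}^j\langle d_k,d_l\rangle$, and similarly for $j<i$. Only near pairs $(k,l)$ occur. The coefficient of $\langle d_k,d_l\rangle$ is a Riemann sum over the pairs with one index below $\min\{k,l\}$ and the other at least $\max\{k,l\}$. It equals $2v_{kl}(\tilde\psi(z_{kl})+O(\epsilon_k))$, where
$$\tilde\psi(u)=\int_0^\infty\!\!\int_0^\infty\psi(|u|+\xi+\xi')\,d\xi\,d\xi'=\int_{|u|}^\infty(z-|u|)\psi(z)\,dz .$$
By \eqref{err}, the limit in \eqref{Dlim} is $2\int\tilde\psi\Phi''$. This equals $2\int\psi\Phi$, because $\int_{-z}^z(z-|u|)\Phi''(u)\,du=2\Phi(z)$ for $z\ge0$.

{\it Step 3. The limiting inequality.} Let $\varphi\in C_c^\infty(\RR)$ be even and nonnegative. Multiply \eqref{pair} by $K_{ij}=v_{ij}\varphi(z_{ij})$ and sum over $1\le i,j\le M$. The inner products contribute $2\kappa Z\int\varphi\Phi''+o(Z)$.

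If $i\le M<j$ and $(i,j)$ is near, then $w_i=O(w_M)$. So such pairs contribute $O(w_M\sum a_i)=o(Z)$ to $\sum K_{ij}a_i$, by \eqref{ends}. Hence \eqref{riem} gives
$$\sum_{i,j=1}^MK_{ij}(a_i+a_j)=2Z\int\varphi+o(Z).$$

Next we sum by parts. The boundary terms at index $0$ are nonpositive, and $D_{ij}\le4$, so
\begin{equation}\label{parts}
\sum_{i,j=1}^MK_{ij}(D_{ij}-D_{i-1,j-1})\le\sum_{i,j=1}^{M-1}(K_{ij}-K_{i+1,j+1})D_{ij}+O(w_M).
\end{equation}
Only near pairs occur on the right, since $|z_{i+1,j+1}|\ge|z_{ij}|/\sqrt2$. We have $w_{i+1}h_{i+1}\ge(1+1/i)^{-g-1/2}w_ih_i$. With \eqref{ds}, this gives for near pairs
\begin{align*}
v_{ij}-v_{i+1,j+1}&\le\kappa v_{ij}h_ih_j\big(g+\tfrac12+O(\epsilon_i)\big),\\
z_{ij}-z_{i+1,j+1}&=\kappa h_ih_j\big(\tfrac12z_{ij}+O(\epsilon_i)\big).
\end{align*}
As $\varphi\ge0$ and $v_{i+1,j+1}=v_{ij}(1+O(\epsilon_i))$, it follows that
$$K_{ij}-K_{i+1,j+1}\le\kappa v_{ij}h_ih_j\big(\psi(z_{ij})+O(\epsilon_i)\big),\qquad\psi=\big(g+\tfrac12\big)\varphi+\tfrac z2\varphi' .$$
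The near pairs with $\max\{i,j\}\ge M$ contribute $O(w_M)$ to the sum in \eqref{Dlim}, because $D_{ij}=0$ when both indices are at least $M$. Thus \eqref{parts} is at most $2\kappa Z\int\psi\Phi+o(Z)$.

Dividing by $2\kappa Z$, passing to the limit and integrating by parts, we obtain
$$0\le\int\psi\Phi+\int\varphi\Phi''-q\int\varphi=\int\varphi\,(\mathcal L_g\Phi-q).$$
Since $\mathcal L_g\Phi$ is even and continuous, $\mathcal L_g\Phi\ge q$ everywhere. At $z=0$ this gives $0<q\le\Phi''(0)\le1$. So $\Phi/\Phi''(0)$ shows that $g$ is admissible, which proves (a).

(b) Take $\Gamma$ from Lemma~\ref{compact}. The kernel
$$Q(\xi,\xi')=(\xi\xi')^{g/2}\,\Gamma\big(s(\xi)-s(\xi')\big)$$
is positive semidefinite. So there are $X_1,X_2,\dots\in\ell^2$ with $\langle X_i,X_j\rangle=Q(i,j)$. Write $z=s(\xi)-s(\xi')$. On the support of $Q$, $z$ is bounded, and hence $\xi/\xi'\to1$ as $\min\{\xi,\xi'\}\to\infty$. Using \eqref{ds}, we get in this limit, uniformly,
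\begin{align*}
2(\partial_\xi+\partial_{\xi'})Q&=(\xi^{g-1}+\xi'^{\,g-1})\big(g\Gamma(z)-\tfrac z2\Gamma'(z)+o(1)\big),\\
2\kappa\,\partial_\xi\partial_{\xi'}Q&=(\xi^{g-1}+\xi'^{\,g-1})\big(-\Gamma''(z)+o(1)\big).
\end{align*}
Now $D_{ij}=i^g+j^g-2Q(i,j)$, and $\langle d_i,d_j\rangle$ is the integral of $\partial_\xi\partial_{\xi'}Q$ over $[i-1,i]\times[j-1,j]$. The functions $\Gamma$, $z\Gamma'$ and $\Gamma''$ are uniformly continuous. Therefore the left side of \eqref{pair} is
$$(i^{g-1}+j^{g-1})\big(\mathcal M(1-\Gamma)(z_{ij})+o(1)\big),$$
uniformly as $\min\{i,j\}\to\infty$. In the same way,
$$\|X_i\|^2-\|X_{i-1}\|^2-q\kappa a_i=i^{g-1}\big(g+q\Gamma''(0)+o(1)\big),$$
and $g+q\Gamma''(0)$ is the value of $\mathcal M(1-\Gamma)$ outside the support of $\Gamma$. So there is $n\ge2$ such that both expressions are positive for all $i,j\ge n$.

The points $X_i$ have distinct nonzero norms. Put $S0=0$ and $SX_i=X_{i-1}$ for $i\ge n$. We have just verified \eqref{S} for all pairs of these points. By Lemmas~\ref{normal} and \ref{ext}, $T=I-(I-S)/\lambda$ extends to a self-mapping of $\ell^2$ satisfying \eqref{sgh}. The orbit starting at $X_{n+N}$ reaches $X_n$ after $N$ steps. Since \eqref{sgh} is invariant under rescaling of the space,
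$$W_N\ge\frac{\|X_n-X_{n-1}\|}{\lambda\,(n+N)^{g/2}} .$$
The numerator is positive and independent of $N$, which proves (b). \hfill$\Box$

\begin{remark}\rm
The loss also occurs along a single orbit. Let $g>g(q)$. By the construction in (b), used with a smaller exponent, there are mappings $T_j$ on $\ell^2$ fixing $0$ and orbits with initial norm $2^{-j}$ whose residual at some time $N_j\ge j$ exceeds $jN_j^{-g/2}$. The Hilbert direct sum $T$ of the $T_j$ is well defined, since $\|T_jx\|\le\|x\|$, and it satisfies \eqref{sgh}. The sum of the orbits has $\limsup_N N^{g/2}\|x^N-Tx^N\|=\infty$.
\end{remark}

\section{The extragradient algorithm}

We finally connect the two kinds of steps used in \cite{DK}. Let $f:C\times C\to\RR$ vanish on the diagonal and be convex and lower semicontinuous in its second argument. Suppose that $f$ is monotone, $f(x,y)+f(y,x)\le0$, and of Lipschitz type with constants $L_1,L_2>0$:
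$$f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2 .$$
Let $Sol(C,f)$ be the set of $x\in C$ with $f(x,\cdot)\ge0$. The following algorithm was studied in \cite{QMN}.

\medskip\noindent{\bf Algorithm 2}
\begin{itemize}
\item[]{\bf Initialization.} Take $x^0\in C$ and $\rho>0$.
\item[]{\bf Iteration $k$} $(k=0,1,\dots)$. Compute
\begin{align*}
y^k&=\arg\min\{\rho f(x^k,w)+\tfrac12\|w-x^k\|^2:w\in C\},\\
x^{k+1}&=\arg\min\{\rho f(y^k,w)+\tfrac12\|w-x^k\|^2:w\in C\}.
\end{align*}
\end{itemize}
Write $x^{k+1}=Ex^k$. The mapping $E$ need not be nonexpansive, even for variational inequalities \cite{GLG}. We show that it is hybrid, although its orbits are not the slowest ones in that class. For variational inequalities, the rate in part (b) below is due to \cite{GLG,COZ}. We use the gap function of \cite{Mas}, scaled as
$$G(x)=\max_{w\in C}\{-2\rho f(x,w)-\|w-x\|^2\}.$$

\begin{theorem}
\begin{itemize}
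\item[(a)] If $\rho L_1\le1/14$ and $\rho L_2\le1/2$, then $E$ is hybrid.
\item[(b)] If $\rho L_1\le1/4$, $\rho L_2<1/2$ and $Sol(C,f)\ne\emptyset$, then for $N\ge1$
$$\|x^N-y^N\|^2\le G(x^N)\le\frac cN\dist(x^0,Sol(C,f))^2,$$
where $c$ depends only on $\rho L_1$ and $\rho L_2$.
\end{itemize}
\end{theorem}
{\bf Proof.} Replacing $f$ by $\rho f$, assume $\rho=1$. Let $y$ and $z=Ex$ be the two points computed from $x$. Put $p=x-y$, $e=y-z$ and $u=p+e$. The optimality conditions are, for all $w\in C$,
\begin{equation}\label{opt}
f(x,w)-f(x,y)\ge\langle p,w-y\rangle,\qquad f(y,w)-f(y,z)\ge\langle u,w-z\rangle .
\end{equation}
With $\eta=-f(y,z)-\langle u,e\rangle$, the second one reads $f(y,w)\ge\langle u,w-y\rangle-\eta$. Take $w=y$ in it, and combine the first one at $w=z$ with the Lipschitz-type condition. This gives
\begin{equation}\label{eta}
0\le\eta\le L_1\|p\|^2-(1-L_2)\|e\|^2 .
\end{equation}
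Use primes for a second point $x'$, and put $p_\pm=p\pm p'$, $e_\pm=e\pm e'$. Monotonicity gives $\langle u-u',y-y'\rangle\ge-\eta-\eta'$. Hence
\begin{equation}\label{two}
\|x-x'\|^2-\|z-z'\|^2\ge\|p_-\|^2-\|e_-\|^2-2\eta-2\eta' .
\end{equation}

(a) By \eqref{eta}, $2\eta\le6\eta\le\frac37\|p\|^2-3\|e\|^2$, and similarly for $\eta'$. Substituting in \eqref{two} and completing squares, we get
$$\|x-x'\|^2-\|z-z'\|^2+\langle u,u'\rangle\ge\tfrac27\|p_-\|^2+\tfrac14\|p_--e_-\|^2+\tfrac1{28}\|p_++7e_+\|^2 .$$
By \eqref{exp}, nonnegativity of the left side is \eqref{sgh} with parameters $(3,-1,-1,0)$.

(b) We have $G(x)=-2f(x,y)-\|p\|^2\ge\|p\|^2$, by \eqref{opt} with $w=x$. For $w\in C$ and $r=z-w$, the Lipschitz-type condition and \eqref{opt} give
\begin{equation}\label{low}
f(z,w)\ge-\langle u,r\rangle-L_1\|e\|^2-L_2\|r\|^2 .
\end{equation}
Also $f(z,x)\le-f(x,z)\le-f(x,y)+\langle p,e\rangle$. By convexity, $f(z,w)\ge2f(z,\frac{w+x}2)-f(z,x)$. Applying \eqref{low} at $\frac{w+x}2$, we obtain
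$$-2f(z,w)-\|r\|^2\le G(x)-(1-4L_1)\|e\|^2-(1-L_2)\|r-u\|^2 .$$
Thus $G(z)\le G(x)$. Inequality \eqref{low} also gives
$$G(z)\le\frac{\|u\|^2}{1-2L_2}+2L_1\|e\|^2 .$$
For $x'=x^*\in Sol(C,f)$ we have $y'=z'=x^*$, so \eqref{eta} and \eqref{two} yield the familiar estimate
$$(1-2L_1)\|p\|^2+(1-2L_2)\|e\|^2\le\|x-x^*\|^2-\|z-x^*\|^2 .$$
Summing along the orbit, we get $NG(x^N)\le\sum_{k=1}^NG(x^k)\le c\|x^0-x^*\|^2$. \hfill$\Box$

\medskip
\noindent{\bf Conclusion.} Replacing nonexpansive mappings by symmetric generalized hybrid mappings has a polynomial cost for the last Mann iterate. Outside the classical cases, its worst-case exponent depends on the five parameters only through $q$. It equals $1/4$ for $q=0$ and $g(q)/2\in(1/4,1/2)$ for $0<q<1$. Whether $g(q)$ has a closed form remains open.

\begin{thebibliography}{99}
\bibitem{BB} Baillon, J.-B., Bruck, R.E.: The rate of asymptotic regularity is $O(1/\sqrt n)$. Lecture Notes in Pure and Appl. Math. 178, 51--81 (1996)
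\bibitem{BL} Br\'ezis, H., Lions, P.-L.: Produits infinis de r\'esolvantes. Israel J. Math. 29, 329--345 (1978)
\bibitem{COZ} Cai, Y., Oikonomou, A., Zheng, W.: Finite-time last-iterate convergence for learning in multi-player games. NeurIPS (2022)
\bibitem{CSV} Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis. Israel J. Math. 199, 757--772 (2014); arXiv:1206.4195
\bibitem{DK} Dinh, B.V., Kim, D.S.: Extragradient algorithms for equilibrium problems and symmetric generalized hybrid mappings. arXiv preprint (2015)
\bibitem{Fel} Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley (1971)
\bibitem{Fol} Folland, G.B.: A Course in Abstract Harmonic Analysis. CRC Press (1995)
\bibitem{GLG} Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. AISTATS (2022); arXiv:2110.04261
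\bibitem{KTY} Kocourek, P., Takahashi, W., Yao, J.-C.: Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces. Taiwanese J. Math. 14, 2497--2511 (2010)
\bibitem{KT} Kohsaka, F., Takahashi, W.: Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces. Arch. Math. 91, 166--177 (2008)
\bibitem{Mas} Mastroeni, G.: Gap functions for equilibrium problems. J. Global Optim. 27, 411--426 (2003)
\bibitem{QMN} Quoc, T.D., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization 57, 749--776 (2008)
\bibitem{Suz} Suzuki, T.: Fixed point theorems for a new nonlinear mapping similar to a nonspreading mapping. Fixed Point Theory Appl. 2014, 47 (2014)
\bibitem{Tak} Takahashi, W.: Fixed point theorems for new nonlinear mappings in a Hilbert space. J. Nonlinear Convex Anal. 11, 79--88 (2010)
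\bibitem{TWY} Takahashi, W., Wong, N.-C., Yao, J.-C.: Fixed point theorems for new generalized hybrid mappings in Hilbert spaces and applications. Taiwanese J. Math. 17, 1597--1611 (2013)
\bibitem{Val} Valentine, F.A.: A Lipschitz condition preserving extension for a vector function. Amer. J. Math. 67, 83--93 (1945)
\end{thebibliography}

\end{document}
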